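# Asymptotically distribution-free ranks in nonlinear models, uniformly in the parameter and in the error law

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the observations follow the nonlinear regression model

$$Y_i=g(\mathbf x_i,\boldsymbol\theta)+e_i,\quad i=1,\dots,n, \tag{1}$$

with i.i.d. errors having an arbitrary continuous distribution function $F$. The parameter ranges over a compact set. Under conditions on the design, $g$ may be either smooth and strongly identified, or analytic in $\boldsymbol\theta$ with no identifiability required. We construct a randomized vector of regression ranks whose distribution converges in total variation to the uniform distribution on the $n!$ permutations, uniformly in $\boldsymbol\theta$ and $F$. For analytic $g$ the error is of order at most $n^{-1/6}$, up to logarithms. Thus every rank test keeps its classical critical values asymptotically. Linear statistics with coefficients orthogonal to an estimated nuisance space have Hájek's representation for all square-integrable scores, again uniformly in $\boldsymbol\theta$ and $F$. As an application, we obtain a test with uniformly correct asymptotic level that is asymptotically efficient at regular parameter points under every density with finite Fisher information.

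## 1. Introduction

We study the nonlinear regression model

$$Y_i=g(\mathbf x_i,\boldsymbol\theta)+e_i,\quad i=1,\dots,n, \tag{1.1}$$

where $\mathbf x_i\in\mathcal X$ are given, $\boldsymbol\theta\in\boldsymbol\Theta\subset\mathbb R^{p+1}$ is a nuisance parameter, and the errors are i.i.d. with an unknown continuous distribution function $F$. If $\boldsymbol\theta$ were known, we could use the ranks $R_1,\dots,R_n$ of the errors. They form a uniformly distributed permutation whatever $F$ is, and the theory of Hájek and Šidák [10] rests on this fact.

Gutenbrunner and Jurečková [8] proposed the regression rank scores as a substitute for the ranks in the linear model. Tests based on them were developed by Gutenbrunner et al. [9] for light-tailed densities, and by Jurečková [12], with truncated scores, for heavy-tailed ones. For nonlinear models, Jurečková and Procházka [14] studied the regression quantiles, and Mukherjee [18] and Jurečková [13] introduced their duals. These duals are not invariant to the nuisance regression. Nevertheless, Jurečková [13] showed that their linear statistics behave asymptotically like linear rank statistics with projected coefficients.

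These results recover only a part of what the ranks offer. They concern particular statistics and a fixed smooth density. In the nonlinear case they also need a well identified parameter. The motivating example of [13], a mixture of exponentials, loses identifiability when two rates merge or an amplitude vanishes.

Other methods recover other parts. Sign tests can be inverted (Coudin and Dufour [4]), and $p$-values can be maximized over a confidence set (Berger and Boos [3]). This controls the level under every $F$, but is in general conservative. Lei and Bickel [17] give an exact test for special statistics in the linear model. Khmaladze [15] transforms the residuals of a regular model so that their partial sum process has a standard limit. Barber and Janson [2] calibrate arbitrary statistics in regular parametric models.

We shall show that the ranks themselves have a counterpart in model (1.1). We assume one geometric condition (S). It covers smooth, strongly identified models, and also analytic models with compact $\boldsymbol\Theta$ and a convergent design, identifiable or not. From the data and auxiliary random numbers we construct a permutation $\widehat{\mathbf R}$ and a projection matrix $\widehat{\mathbf H}$ with three properties.

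1. The distribution of $\widehat{\mathbf R}$ converges to the uniform one in total variation, uniformly over all $\boldsymbol\theta$ and all continuous $F$ (Theorem 3.1).
2. For coefficients annihilated by $\widehat{\mathbf H}$, linear statistics of $\widehat{\mathbf R}$ with square-integrable scores are asymptotically equivalent to those of the true ranks, with the same uniformity (Theorem 3.2).
3. At a regular parameter point and for fixed $F$, the projection asymptotically removes no more than the tangent space of the model (Theorem 3.3).

The construction combines three ideas. First, the size of a distribution-free confidence set determines the scale of a small smoothing noise. Lehmann [16] used the length of such a set as a measure of scale; an inequality of the type studied by Alon and Yuster [1] makes this choice work for every $F$. Second, the tangent space is replaced by a space spanned by chords of the confidence set. Third, the components of the data affected by the nuisance are replaced by fresh random ones. This is a version of Durbin's [5] random substitution, and is related to the evaluation of pivots at a posterior draw (Johnson [11]).

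## 2. Regression ranks

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors and matrices, $\|\cdot\|_n=n^{-1/2}\|\cdot\|$, and $\|\cdot\|_\infty$ for the maximum norm. The total variation distance is $d_{TV}$, and $\Phi$ is the standard normal distribution function.

Let $\mathbf g(\boldsymbol\theta)$ be the vector $(g(\mathbf x_i,\boldsymbol\theta))_{i\le n}$ minus its mean, and let $\mathcal G=\{\mathbf g(\boldsymbol\theta):\boldsymbol\theta\in\boldsymbol\Theta\}$. Absorbing the mean into the errors, we write the model as $\mathbf Y=\mathbf g+\mathbf e$ with $\mathbf g\in\mathcal G$. We suppose that $\mathcal G$ has more than one point, and consider the normalized chords

$$\mathcal S=\Big\{\frac{\mathbf g_1-\mathbf g_2}{\|\mathbf g_1-\mathbf g_2\|_n}:\ \mathbf g_1,\mathbf g_2\in\mathcal G,\ \mathbf g_1\ne\mathbf g_2\Big\}.$$

Our condition on the model is the following.

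**(S)** There are $B,v\ge1$, not depending on $n$, such that $\|\mathbf s\|_\infty\le B$ on $\mathcal S$ and, for $0<t\le1$, the set $\mathcal S$ is covered by at most $(B/t)^v$ balls of $\|\cdot\|_\infty$-radius $t$.

For $0<\eta\le1$, let $D(\eta)\ge1$ be an integer such that $\mathcal S$ lies within $\|\cdot\|_n$-distance $\eta/2$ of a linear space of dimension at most $D(\eta)$. Under (S) we may take $D(\eta)\le(2B/\eta)^v$.

**Proposition 2.1.** *Condition* (S) *holds for all large $n$ in each of the following cases.*

(a) *The model is linear with an intercept, $p$ is fixed, and the largest leverage is $O(1/n)$.*

(b) *$g=\theta_0+\tilde g(\mathbf x,\boldsymbol\theta^*)$, where $\boldsymbol\theta^*$ ranges over a compact convex set, the first and second derivatives of $\tilde g$ in $\boldsymbol\theta^*$ are uniformly bounded, and $\|\mathbf g(\boldsymbol\theta_1)-\mathbf g(\boldsymbol\theta_2)\|_n\ge c\|\boldsymbol\theta_1^*-\boldsymbol\theta_2^*\|$ for some $c>0$.*

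(c) *$\boldsymbol\Theta$ and $\mathcal X$ are compact, and $g$ is continuous in $\mathbf x$. The functions $g(\mathbf x,\cdot)$ extend holomorphically, with a common bound, to one complex neighborhood of $\boldsymbol\Theta$. The empirical distribution of $\mathbf x_1,\dots,\mathbf x_n$ converges weakly to a distribution $\nu$ with support $\mathcal X$.*

*In case* (c) *we may take $D(\eta)\le C\log^{2p+2}(2/\eta)$.*

Case (b) corresponds to conditions (A.1), (A.2) and (A.5) of [13], without monotonicity. Case (c) includes sums of exponential or logistic curves with all their degenerate members. The set $\mathcal X$ may be finite.

*Proof.* In case (a), $\mathcal S$ is a $\|\cdot\|_\infty$-bounded subset of a space of dimension at most $p$.

In case (b), the ratio $(\mathbf g(\boldsymbol\theta_1)-\mathbf g(\boldsymbol\theta_2))/\|\boldsymbol\theta_1^*-\boldsymbol\theta_2^*\|$ is the average, along a segment, of the derivative of $\mathbf g$ in a unit direction. In the maximum norm it is a bounded Lipschitz function of the endpoints and of the direction. Its $\|\cdot\|_n$-norm is at least $c$, and (S) follows.

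In case (c) we use an ideal of analytic functions, as do Françoise and Yomdin [6]. Fix $\mathbf x^0\in\mathcal X$. For $\mathbf t=(\boldsymbol\theta_1,\boldsymbol\theta_2)$ put

$$h(\mathbf x,\mathbf t)=g(\mathbf x,\boldsymbol\theta_1)-g(\mathbf x,\boldsymbol\theta_2)-g(\mathbf x^0,\boldsymbol\theta_1)+g(\mathbf x^0,\boldsymbol\theta_2).$$

Fix $\mathbf t_0\in\boldsymbol\Theta^2$. The ring of holomorphic germs at $\mathbf t_0$ is Noetherian. Hence the ideal generated by all $h(\mathbf x,\cdot)$ is generated by finitely many of them, say $h(\mathbf x^j,\cdot)$.

Cartan's theorem on division with bounds ([7], Section II.D) states the following. For a small neighborhood $O$ of $\mathbf t_0$, there are a polydisc $O_1$ centered at $\mathbf t_0$ and a constant $C$ such that every bounded holomorphic function on $O$ whose germ lies in the ideal is, on $O_1$, a combination of the generators with holomorphic coefficients bounded by $C$ times its supremum on $O$. Thus

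$$h(\mathbf x,\mathbf t)=\sum_jh(\mathbf x^j,\mathbf t)\,u_j(\mathbf x,\mathbf t),\qquad \mathbf t\in O_1,$$

with $u_j(\mathbf x,\cdot)$ holomorphic and bounded uniformly in $\mathbf x$.

For real $\mathbf t$ with $h(\cdot,\mathbf t)\not\equiv0$, the function $h(\cdot,\mathbf t)/\sup_{\mathbf x}|h(\mathbf x,\mathbf t)|$ therefore equals $\sum_jc_j\operatorname{Re}u_j(\cdot,\mathbf t)$ with $|c_j|\le1$. On the polydisc of half the radius, Cauchy's estimates show that this sum is Lipschitz in $(\mathbf c,\mathbf t)$, uniformly in $\mathbf x$. They also show that truncating its Taylor series at degree $\ell$ in each variable changes it by at most $C2^{-\ell}$.

Finitely many such polydiscs cover $\boldsymbol\Theta^2$. So the family $\mathcal H$ of the normalized functions has polynomial covering numbers in $C(\mathcal X)$, and lies within $C2^{-\ell}$ of a space of dimension at most $C\ell^{2p+2}$.

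The closure of $\mathcal H$ is compact. Its members vanish at $\mathbf x^0$ and have supremum norm 1, so their $\nu$-variances are bounded away from zero. Weak convergence is uniform on compact subsets of $C(\mathcal X)$, so the same holds for their empirical variances when $n$ is large. Evaluation, centering and normalization thus form a bounded Lipschitz map of $\mathcal H$ onto $\mathcal S$, with bounded normalizing factors. Both assertions follow. $\square$

The construction uses an integer $m\ge2$ and a number $\eta\in(0,1]$. Put

$$\tau=\frac{m^2}{\sqrt n},\qquad\rho=\frac{m^3}{\sqrt n},\qquad\zeta=\frac1{\eta\sqrt n},\qquad K=m^4D(\eta)\log n,$$

$$\varepsilon_n=e^{-m}+m^4\eta+K^4\zeta^{1/2}. \tag{2.1}$$

In asymptotic statements we assume that $\varepsilon_n\to0$. Under (S) this holds for $m=\lceil\log n\rceil$ and $\eta=m^{-5}$. In case (c), the choice $m=\lceil\log n\rceil$, $\eta=n^{-1/6}$ gives

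$$\varepsilon_n=O\big(n^{-1/6}(\log n)^{8p+28}\big). \tag{2.2}$$

From now on, $C$ and $c$ denote positive constants depending only on $B$ and $v$.

**Step 1: a confidence set.** Put each index in the pilot set $I$ independently with probability $m^{-2}$, and let $J$ be the complement of $I$. Let $\mathcal F$ be the $\sigma$-field generated by $I$ and $(Y_i)_{i\in I}$.

Let $b=1/(4B)$. Fix $\mathbf s^1,\dots,\mathbf s^{N_0}\in\mathcal S$, with $N_0\le C$, forming a $b/2$-net of $\mathcal S$ in the maximum norm. Put

$$M_l^\pm=\{i:\pm s_i^l\ge b\},\qquad k=\lfloor n/(8B^2N_0m^2)\rfloor .$$

For each $l$, match the first $k$ indices $i\in M_l^+\cap I$ with the first $k$ indices $j\in M_l^-\cap I$. Let $\widehat{\mathcal G}$ consist of those $\mathbf g_1\in\mathcal G$ for which, for every $l$, the proportion of these pairs with $Y_i-g_{1i}>Y_j-g_{1j}$ is at most $\frac12+\tau$. Select $\tilde{\mathbf g}\in\widehat{\mathcal G}$ and put

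$$\Delta=\sup\{\|\mathbf g_1-\tilde{\mathbf g}\|_n:\mathbf g_1\in\widehat{\mathcal G}\},\qquad\sigma=\Delta/\rho .$$

**Step 2: smoothing and grouping.** Let $\widehat F$ be the empirical distribution function of $Y_i-\tilde g_i$, $i\in I$, convolved with $N(0,\sigma^2)$. Let $c_l$ be its $l/m$-quantile, with $c_0=-\infty$ and $c_m=\infty$. For $i\in J$ draw independent standard normal variables $\xi_i$. If

$$c_{l-1}<Y_i-\tilde g_i+\sigma\xi_i\le c_l,$$

draw $W_i$ uniformly from the cell $((l-1)/m,\,l/m]$.

**Step 3: the nuisance space.** Let $\mathcal D\subset\mathbb R^J$ consist of the vectors $(\mathbf g_1-\tilde{\mathbf g})/(\Delta\sqrt n)$, $\mathbf g_1\in\widehat{\mathcal G}$, restricted to $J$ and centered there. If $\Delta=0$, put $\mathcal D=\{\mathbf 0\}$.

Start with $\boldsymbol\Sigma=\mathbf 0$. As long as some $\mathbf d\in\mathcal D$ satisfies $\mathbf d'(\eta^2\mathbf I+\boldsymbol\Sigma)^{-1}\mathbf d>1$, add $\mathbf d\mathbf d'$ to $\boldsymbol\Sigma$. Let $\mathcal V\subset\mathbb R^J$ be spanned by the constant vector and the eigenvectors of the final $\boldsymbol\Sigma$ with eigenvalues at least $\eta^2$.

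Let $\mathbf Q$ be a matrix whose $r$ orthonormal columns span $\mathcal V$, with rows $\mathbf q_i'$. Let $\widehat{\mathbf H}$ be the orthogonal projection of $\mathbb R^n$ on $\mathbb R^I\oplus\mathcal V$.

**Step 4: random substitution.** Let $\boldsymbol\psi=(\psi_1,\dots,\psi_{m-1})'$ be an orthonormal basis of the functions in $L^2(0,1)$ that have mean zero and are constant on the $m$ cells. Put $\boldsymbol\Psi(u)=\int_0^u\boldsymbol\psi$. Then $\|\boldsymbol\psi(u)\|^2\le m$ and $\|\boldsymbol\Psi(u)\|\le1$. With an independent $r\times(m-1)$ matrix $\boldsymbol\Xi$ of i.i.d. standard normal variables, define

$$\mathbf S(\mathbf W)=\sum_{i\in J}\mathbf q_i\boldsymbol\psi(W_i)',\qquad\widehat{\boldsymbol\Gamma}=\mathbf S(\mathbf W)+\boldsymbol\Xi,$$

$$\widehat U_i=W_i+\mathbf q_i'\widehat{\boldsymbol\Gamma}\boldsymbol\Psi(W_i),\qquad i\in J. \tag{2.3}$$

For $i\in I$, draw $\widehat U_i$ independently and uniformly from $(0,1)$. The *regression ranks* $\widehat R_1,\dots,\widehat R_n$ are the ranks of $\widehat U_1,\dots,\widehat U_n$.

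If the pairs cannot be formed, or $|I|>n/2$, or $\widehat{\mathcal G}$ is empty or unbounded, we draw all $\widehat U_i$ uniformly and put $\widehat{\mathbf H}=\mathbf I$. The selections are made measurable by searching through a fixed dense sequence in $\mathcal G$. This does not affect the proofs, because almost surely the true $\mathbf g$, if it belongs to $\widehat{\mathcal G}$, is an interior point of $\widehat{\mathcal G}$ relative to $\mathcal G$.

**Remark 2.1.** At $u=l/m$ we have

$$u+\mathbf q_i'\mathbf S(\mathbf W)\boldsymbol\Psi(u)=\sum_{j\in J}\widehat H_{ij}\,\mathbb 1[W_j\le u].$$

Without $\boldsymbol\Xi$, the variable (2.3) would therefore be the level of the $i$th observation in a fitted conditional distribution. The Wilcoxon regression rank score has the same meaning, with the fit made by regression quantiles. Fitting removes some of the randomness of the sample, and $\boldsymbol\Xi$ restores it.

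## 3. Properties of the regression ranks

We begin with five lemmas. In them we assume (S) and suppose that $\varepsilon_n$ is below a small constant. Then $m$ is large, $K^8\zeta$ is small, $m^{64}\le K^{16}\le n$, and $\eta\ge n^{-1/2}$. Put

$$U_i=F(e_i),\qquad\omega(t)=P(|e_1-e_2|\le t).$$

The first lemma is a crude form of the inequality of Alon and Yuster [1]. It takes the place of all smoothness and tail conditions on $F$.

**Lemma 3.1.** *For all $t,x\ge0$, we have $\omega(xt)\le(2x+3)\,\omega(t)$.*

*Proof.* Let $t>0$ and $p_j=P(jt<e_1\le(j+1)t)$. Then $\omega(t)\ge\sum_jp_j^2$, while

$$\omega(xt)\le\sum_{|j-l|\le x+1}p_jp_l\le(2x+3)\sum_jp_j^2.\qquad\square$$

**Lemma 3.2.** *There is $\mathcal E\in\mathcal F$ with $P(\mathcal E)\ge1-Ce^{-m}$ on which Step 1 succeeds, $n/(2m^2)\le|I|\le2n/m^2$, the empirical distribution function of $(e_i)_{i\in I}$ is uniformly within $\tau$ of $F$, and*

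$$\mathbf g\in\widehat{\mathcal G},\qquad\omega(b\Delta/2)\le4\tau,\qquad\omega(\sigma)\le C/m. \tag{3.1}$$

*Proof.* Every $\mathbf s\in\mathcal S$ has mean zero and mean square one, and is bounded by $B$. Its positive and negative parts therefore have means at least $2b$. This gives $|M_l^\pm|\ge n/(4B^2)$. By Chernoff's inequality, the pairs can be formed and $|I|$ has the stated size, except with probability $Ce^{-cn/m^2}$.

Given $I$, apply the Dvoretzky–Kiefer–Wolfowitz inequality to $(e_i)_{i\in I}$ and, for each $l$, to the $k$ independent differences $e_j-e_i$. Since $k\tau^2\ge cm^2$, all these empirical distribution functions are within $\tau$ of their expectations, except with probability $Ce^{-cm^2}$. Let $\mathcal E$ be the resulting event, with ties excluded. On $\mathcal E$ we have $\mathbf g\in\widehat{\mathcal G}$, because the differences are symmetric.

Let $\mathbf g_1\in\widehat{\mathcal G}$ and write $\mathbf g-\mathbf g_1=t\mathbf s$ with $t\ge0$ and $\mathbf s\in\mathcal S$. Choose $l$ with $\|\mathbf s-\mathbf s^l\|_\infty\le b/2$. Then $s_i-s_j\ge b$ for all pairs belonging to $l$. So $e_j-e_i<tb$ implies $Y_i-g_{1i}>Y_j-g_{1j}$, and hence

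$$\tfrac12+\tfrac12\omega(tb)-\tau\le\tfrac12+\tau .$$

Thus $\omega(b\|\mathbf g_1-\mathbf g\|_n)\le4\tau<1$ on $\widehat{\mathcal G}$. It follows that $\Delta<\infty$ and, by continuity of $\omega$, that $\omega(b\Delta/2)\le4\tau$. Lemma 3.1 now gives $\omega(\sigma)\le C\tau/\rho=C/m$. $\square$

The next proof uses a determinant argument familiar from the study of linear bandits; see Russo and Van Roy [19].

**Lemma 3.3.** *On $\mathcal E$, Step 3 stops after $N\le CD(\eta)\log n$ additions. Every $\mathbf d\in\mathcal D$ is within Euclidean distance $\sqrt2\,\eta$ of $\mathcal V$, and*

$$rm\le CK,\qquad h:=\max_{i\in J}\|\mathbf q_i\|\le CK^{1/2}\zeta. \tag{3.2}$$

*Proof.* The vectors of $\mathcal D$ have norms at most 1, and lie within $\eta/2$ of a subspace of dimension at most $D(\eta)$. Each addition at least doubles $\det(\mathbf I+\eta^{-2}\boldsymbol\Sigma)$. This determinant is at most the product of the determinants of the two diagonal blocks corresponding to that subspace and to its orthogonal complement. After $N$ additions we therefore have

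$$2^N\le(1+N/\eta^2)^{D(\eta)}e^{N/4}.$$

This forces $N\le CD(\eta)\log n$. Moreover, $r\le N+1$.

At termination, $\mathbf d'(\eta^2\mathbf I+\boldsymbol\Sigma)^{-1}\mathbf d\le1$ on $\mathcal D$. The eigenvalues of $\eta^2\mathbf I+\boldsymbol\Sigma$ on $\mathcal V^\perp$ are below $2\eta^2$, which gives the distance bound. Finally, in the order of positive semidefinite matrices,

$$\mathbf Q\mathbf Q'\preceq|J|^{-1}\mathbf 1\mathbf 1'+\eta^{-2}\boldsymbol\Sigma. \tag{3.3}$$

The diagonal entries of $\boldsymbol\Sigma$ are at most $4B^2N/n$, and (3.2) follows. $\square$

The smoothing makes the effect of the unknown regression almost linear.

**Lemma 3.4.** *On $\mathcal E$ and given $\mathcal F$, the pairs $(W_i,U_i)$, $i\in J$, are independent, and $W_i$ has a density $1+\boldsymbol\gamma_i'\boldsymbol\psi$. Let $\boldsymbol\gamma$ be the matrix with rows $\boldsymbol\gamma_i'$, and put $\boldsymbol\Gamma=\mathbf Q'\boldsymbol\gamma$. Then*

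$$\|\boldsymbol\Gamma\|\le\|\boldsymbol\gamma\|\le Cm^4,\qquad\|\boldsymbol\gamma-\mathbf Q\boldsymbol\Gamma\|\le C\varepsilon_n,\qquad E\big(|W_i-U_i|\,\big|\,\mathcal F\big)\le C/m. \tag{3.4}$$

*Proof.* The independence and the form of the density follow from the construction. Let $\boldsymbol\mu=\mathbf g-\tilde{\mathbf g}$, so that $|\mu_i|\le B\Delta=B\rho\sigma$. If $\Delta=0$, then $\boldsymbol\mu=\mathbf 0$ and the terms containing it below are omitted.

Let $F_\sigma=F*N(0,\sigma^2)$. For every $F$ we have $|F_\sigma'|\le\sigma^{-1}$ and $|F_\sigma''|\le\sigma^{-2}$. Moreover,

$$\sup|\widehat F-F_\sigma|\le\tau+B\rho,\qquad|\widehat F(c_l)-l/m|\le1/|I|\le\rho.$$

Taylor's formula gives

$$P(W_i\le l/m\mid\mathcal F)=F_\sigma(c_l-\mu_i)=l/m+\lambda_{0l}+\lambda_{1l}\,\mu_i/\Delta+O(\rho^2),$$

with $|\lambda_{0l}|,|\lambda_{1l}|\le C\rho$. On each cell, the density of $W_i$ is $m$ times a difference of two such expressions. By Parseval's identity,

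$$\boldsymbol\gamma_i=\boldsymbol\kappa_0+\boldsymbol\kappa_1\mu_i/\Delta+O(m\rho^2),\qquad\|\boldsymbol\kappa_0\|,\|\boldsymbol\kappa_1\|\le Cm\rho.$$

Hence $\|\boldsymbol\gamma\|\le Cm\rho\sqrt n=Cm^4$. The space $\mathcal V$ contains the constants, and $(\mu_i/\Delta)_{i\in J}$ is within $\eta\sqrt{2n}$ of it by Lemma 3.3. Therefore

$$\|\boldsymbol\gamma-\mathbf Q\boldsymbol\Gamma\|\le C(m^4\eta+m^7n^{-1/2})\le C\varepsilon_n.$$

For the last bound, note that $|W_i-F_\sigma(e_i+\sigma\xi_i)|\le1/m+C\rho\le C/m$. Let $(e_0,\xi_0)$ be an independent copy of $(e_i,\xi_i)$. The events $\{e_0+\sigma\xi_0\le e_i+\sigma\xi_i\}$ and $\{e_0\le e_i\}$ can differ only if $|e_0-e_i|\le\sigma|\xi_0-\xi_i|$. Given $\mathcal F$, Lemma 3.1 and (3.1) thus yield

$$E|F_\sigma(e_i+\sigma\xi_i)-F(e_i)|\le E\,\omega(\sigma|\xi_0-\xi_i|)\le C\omega(\sigma)\le C/m.\qquad\square$$

The substitution removes an exactly linear effect.

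**Lemma 3.5.** *Let $\mathbf Q$ and $\boldsymbol\Gamma$ be fixed, with* (3.2) *and $\|\boldsymbol\Gamma\|\le CK$. Let $W_i$, $i\in J$, be independent with densities $1+\mathbf q_i'\boldsymbol\Gamma\boldsymbol\psi$. Then the distribution of $(\widehat U_i)_{i\in J}$ is within $CK^4\zeta^{1/2}$ of the uniform distribution on $[0,1]^J$ in total variation.*

*Proof.* Let $\mathsf n$ be the standard normal density on the $r\times(m-1)$ matrices. We compare the distribution of $(\widehat{\mathbf U},\widehat{\boldsymbol\Gamma})$ with the distribution $P_0$ having the density

$$p_0(\mathbf u,\mathbf G)=\mathsf n(\mathbf Z),\qquad\mathbf Z=\mathbf G-\boldsymbol\Gamma+\mathbf S(\mathbf u),\quad\mathbf u\in[0,1]^J.$$

Under $P_0$, the vector $\mathbf u$ is uniform and $\mathbf Z$ is standard normal. By Hoeffding's inequality, all entries of $\mathbf S(\mathbf u)$ and $\mathbf Z$ are at most $2\sqrt{m\log n}$ in modulus, except with probability $C/n$. Hence, for a suitable $T=CK\ge\|\boldsymbol\Gamma\|$,

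$$P_0(\|\mathbf Z\|\le T,\ \|\mathbf G\|\le T)\ge1-C/n. \tag{3.5}$$

For $\|\mathbf G\|\le T$ put $f_{i\mathbf G}=1+\mathbf q_i'\mathbf G\boldsymbol\psi$. Then

$$|f_{i\mathbf G}-1|\le\delta:=hT\sqrt m\le CK^2\zeta\le\tfrac12.$$

So $f_{i\mathbf G}$ is a positive density, with distribution function $F_{i\mathbf G}(y)=y+\mathbf q_i'\mathbf G\boldsymbol\Psi(y)$. By (2.3) and a change of variables, the density of $(\widehat{\mathbf U},\widehat{\boldsymbol\Gamma})$ on $\{\|\mathbf G\|\le T\}$ is

$$p_1(\mathbf u,\mathbf G)=\mathsf n\big(\mathbf G-\mathbf S(\mathbf y)\big)\prod_{i\in J}\frac{f_{i\boldsymbol\Gamma}(y_i)}{f_{i\mathbf G}(y_i)},\qquad y_i=F_{i\mathbf G}^{-1}(u_i). \tag{3.6}$$

Fix such a $\mathbf G$ and let $\mathbf u$ be uniform, so that $y_i$ has density $f_{i\mathbf G}$. Let $x=C_1K^2$, with $C_1$ to be chosen. We need two estimates.

First, the matrix $\mathbf E=\mathbf S(\mathbf y)-\mathbf S(\mathbf u)-\mathbf G$ has mean zero. Since $|y_i-u_i|\le hT$, the points $y_i$ and $u_i$ lie in different cells with probability at most $2mhT$. Each entry of $\mathbf E$ is therefore a sum of independent centered terms bounded by $4h\sqrt m$, with total variance at most $8m^2hT\le CK^2\zeta$. By Bernstein's inequality, except with probability $CKe^{-x}$,

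$$\|\mathbf E\|\le CK^{1/2}\big(\sqrt{K^2\zeta x}+h\sqrt m\,x\big)\le CK^{5/2}\zeta^{1/2}. \tag{3.7}$$

Second, let $\mathbf A$ be either $\mathbf G$ or $\boldsymbol\Gamma$. The sum $\sum_i(\mathbf q_i'\mathbf A\boldsymbol\psi(y_i))^2$ is at most $mT^2$, and its mean is within $\delta T^2$ of $\|\mathbf A\|^2$. The squared ranges of its terms add up to at most $\delta^2mT^2$. Hoeffding's inequality and the expansion of the logarithm show that, except with probability $2e^{-x}$,

$$\sum_i\log f_{i\mathbf A}(y_i)=\langle\mathbf A,\mathbf S(\mathbf y)\rangle-\tfrac12\|\mathbf A\|^2+O(K^5\zeta). \tag{3.8}$$

The ball $\{\|\mathbf G\|\le T\}$ has volume at most $(2T)^{rm}\le e^{CK^2}$, and $p_0\le1$. Integrate the exceptional probabilities over this ball. For $C_1$ large, the $P_0$-probability that $\|\mathbf G\|\le T$ and (3.7) or (3.8) fails is then at most $1/n$.

Inserting (3.8) in (3.6) and completing the square, we get

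$$p_1=\mathsf n\big(\mathbf S(\mathbf y)-\boldsymbol\Gamma\big)e^{O(K^5\zeta)}=\mathsf n(\mathbf Z+\mathbf E)\,e^{O(K^5\zeta)}.$$

By (3.5) and (3.7), it follows that $|\log(p_1/p_0)|\le CK^4\zeta^{1/2}$ on a set of $P_0$-probability at least $1-C/n$. The two joint distributions are thus within $CK^4\zeta^{1/2}$ in total variation, and so are their first marginals. $\square$

We can now prove the main result.

**Theorem 3.1.** *Assume* (S). *For every $\boldsymbol\theta\in\boldsymbol\Theta$ and every continuous $F$,*

$$E\,d_{TV}\big(\mathcal L(\widehat{\mathbf U}\mid\mathcal F),\ \mathrm{Unif}[0,1]^n\big)\le C\varepsilon_n. \tag{3.9}$$

*In particular, the distribution of $\widehat{\mathbf R}$ is within $C\varepsilon_n$ of the uniform distribution on the $n!$ permutations. Moreover,*

$$\max_{i\le n}E|\widehat R_i-R_i|/n\le C(m^{-1}+\varepsilon_n). \tag{3.10}$$

*The constant $C$ depends only on $B$ and $v$.*

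*Proof.* Both bounds are trivial unless $\varepsilon_n$ is small. Work on $\mathcal E$, given $\mathcal F$. The densities in Lemma 3.5 are at least $\frac12$. Bounding each Kullback–Leibler divergence by the $\chi^2$-divergence, we see that the divergence of the true distribution of $\mathbf W$ from that in Lemma 3.5 is at most

$$2\|\boldsymbol\gamma-\mathbf Q\boldsymbol\Gamma\|^2\le C\varepsilon_n^2.$$

Pinsker's inequality and Lemmas 3.2 and 3.5 give (3.9).

The conditional mean of $\widehat{\boldsymbol\Gamma}$ is $\boldsymbol\Gamma$, and the variances of its entries add up to at most $2rm$. Hence

$$E(\|\widehat{\boldsymbol\Gamma}\|^2\mid\mathcal F)\le CK^2\quad\text{on }\mathcal E. \tag{3.11}$$

Since $|\widehat U_i-W_i|\le h\|\widehat{\boldsymbol\Gamma}\|$ and $P(i\in I)=m^{-2}$, Lemma 3.4 yields

$$E\min(1,|\widehat U_i-U_i|)\le C(m^{-1}+\varepsilon_n).$$

In a uniform sample, an observation differs from its rank divided by $n$ by $O(n^{-1/2})$ in mean. Applying this to $\mathbf U$ and, through (3.9), to $\widehat{\mathbf U}$ proves (3.10). $\square$

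The next theorem shows that, for projected coefficients, the noise added in Steps 2 and 4 has no first-order effect. It is stated along arbitrary sequences of parameters and distributions, which amounts to uniformity.

**Theorem 3.2.** *Assume* (S) *and $\varepsilon_n\to0$. Let $\boldsymbol\theta$ and the continuous $F$ depend on $n$ in any way. Let $\mathbf w$ be $\mathcal F$-measurable, with $\|\mathbf w\|\le1$ and $\widehat{\mathbf H}\mathbf w=\mathbf 0$. Let $\varphi\in L^2(0,1)$, and let the $\mathcal F$-measurable scores $a_n(1),\dots,a_n(n)$ satisfy*

$$\int_0^1\big(a_n(\lceil nu\rceil)-\varphi(u)\big)^2du\xrightarrow{p}0. \tag{3.12}$$

*Then*

$$\sum_{i=1}^nw_ia_n(\widehat R_i)=\sum_{i=1}^nw_ia_n(R_i)+o_p(1)=\sum_{i=1}^nw_i\varphi(F(e_i))+o_p(1). \tag{3.13}$$

*Proof.* Work on $\mathcal E$, given $\mathcal F$. The vector $\mathbf w$ vanishes on $I$, and $\sum w_i=0$, $\sum w_i\mathbf q_i=\mathbf 0$. Let $\varphi_0$ be a function on $\mathbb R$ with two bounded derivatives. In this proof the constants may depend on $\varphi_0$.

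The sum $\sum w_i(\varphi_0(W_i)-\varphi_0(U_i))$ has mean

$$\sum_{i\in J}w_i(\boldsymbol\gamma_i-\boldsymbol\Gamma'\mathbf q_i)'\int_0^1\varphi_0\boldsymbol\psi=O(\varepsilon_n)$$

and variance $O(1/m)$, both by (3.4). Next, by (2.3) and Taylor's formula,

$$\sum_{i\in J}w_i\big(\varphi_0(\widehat U_i)-\varphi_0(W_i)\big)=\langle\widehat{\boldsymbol\Gamma},\mathbf A\rangle+O\big(h\sqrt r\,\|\widehat{\boldsymbol\Gamma}\|^2\big),$$

where $\mathbf A=\sum_{i\in J}w_i\mathbf q_i\dot\varphi_0(W_i)\boldsymbol\Psi(W_i)'$. Because $\sum w_i\mathbf q_i=\mathbf 0$, the mean of $\mathbf A$ has norm at most $Ch\|\boldsymbol\gamma\|$. The variances of its entries add up to at most $Ch^2$. By (3.2) and (3.11), the last display is $O(K^3\zeta)$ in mean absolute value. Thus

$$\sum w_i\big(\varphi_0(\widehat U_i)-\varphi_0(U_i)\big)=o_p(1). \tag{3.14}$$

Given $\delta>0$, choose $\varphi_0$ with $\int_0^1(\varphi-\varphi_0)^2\le\delta^2$. Then $\sum w_i(\varphi-\varphi_0)(U_i)$ has second moment at most $\delta^2$.

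Let $\mathbf V$ be either $\mathbf U$ or a uniform sample independent of $\mathcal F$. Let $R_i^V$ be its ranks, and put $b_i=a_n(R_i^V)-\varphi_0(V_i)$. By (3.12) and the Glivenko–Cantelli theorem, $n^{-1}\sum b_i^2\le\delta^2+o_p(1)$. Condition on $\mathcal F$, on $(V_i)_{i\in I}$, and on the ordered values of $(V_i)_{i\in J}$. The $b_i$, $i\in J$, are then in uniformly random order. So $\sum w_ib_i$ has conditional mean zero and variance at most

$$(|J|-1)^{-1}\sum_{i=1}^nb_i^2\le2\delta^2+o_p(1).$$

By (3.9), the resulting bound in probability also holds for $\widehat{\mathbf U}$ and $\widehat{\mathbf R}$. Combining these bounds with (3.14) and letting $\delta\to0$ proves (3.13). $\square$

It remains to determine how much the projection removes. We use the following condition at the true $\mathbf g$.

**(T)** There are linear spaces $\mathcal T=\mathcal T_n\subset\mathbb R^n$ containing the constant vector, and constants $L\ge0$ and $a\in(0,1]$, such that for all $\mathbf g_1\in\mathcal G$ the $\|\cdot\|_n$-distance of $\mathbf g_1-\mathbf g$ from $\mathcal T$ is at most $L\|\mathbf g_1-\mathbf g\|_n^{1+a}$. If $a<1$, we also require $K=o(\eta^2n^a)$.

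For $a=1$ the last relation follows from $\varepsilon_n\to0$. For $m=\lceil\log n\rceil$ and $\eta=m^{-5}$ it holds for every $a$. The dimension of $\mathcal T$ is not restricted.

We call $\boldsymbol\theta$ *regular* if (T) holds with $a=1$ and with $\mathcal T$ spanned by the constants and the columns of $\mathbf V_n(\boldsymbol\theta)=[\partial g(\mathbf x_i,\boldsymbol\theta)/\partial\theta_j]$. By Taylor's formula, every point is regular in cases (a) and (b) of Proposition 2.1.

**Theorem 3.3.** *Assume* (S), (T) *and $\varepsilon_n\to0$, and let the continuous $F$ be fixed up to a shift. Then $\|\widehat{\mathbf H}\mathbf w\|\xrightarrow{p}0$ for every nonrandom sequence of unit vectors $\mathbf w\perp\mathcal T$.*

*Proof.* Choose $t_0$ with $\omega(t_0)=\frac12$. Lemma 3.1 and (3.1) imply that on $\mathcal E$

$$\Delta\le Ct_0\tau. \tag{3.15}$$

Apply Hoeffding's inequality to the indicators of $i\in J$, on an $n^{-1/2}$-net of $\mathcal S$. With probability tending to one, simultaneously for all $\mathbf s\in\mathcal S\cup\{\mathbf 1\}$,

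$$\sum_{i\in J}w_is_i=(1-m^{-2})\langle\mathbf w,\mathbf s\rangle+O(\sqrt{\log n}).$$

By (T), we have $|\langle\mathbf w,\mathbf g_1-\tilde{\mathbf g}\rangle|\le5L\sqrt n\,\Delta^{1+a}$ for $\mathbf g_1\in\widehat{\mathcal G}$. Also $\langle\mathbf w,\mathbf 1\rangle=0$. Hence, for all $\mathbf d\in\mathcal D$,

$$\Big|\sum_{i\in J}w_id_i\Big|\le5L\Delta^a+C\sqrt{n^{-1}\log n}.$$

Inequality (3.3) now gives

$$\|\widehat{\mathbf H}\mathbf w\|^2\le\sum_{i\in I}w_i^2+C(N+1)\eta^{-2}\big(L^2\Delta^{2a}+n^{-1}\log n\big).$$

The first term has mean $m^{-2}$. By (3.15) and Lemma 3.3, the second is $O(K\eta^{-2}n^{-a}+K^2\zeta^2)=o(1)$. $\square$

**Remark 3.1.** Some orthogonality is necessary, whatever construction is used. Take normal errors and $\varphi=\Phi^{-1}$. Suppose that a random permutation is asymptotically uniform under both $\mathbf g$ and $\mathbf g_1$, where $\|\mathbf g_1-\mathbf g\|=O(1)$. Suppose also that it satisfies (3.13) under $\mathbf g$, for nonrandom centered unit vectors $\mathbf w$ with $\|\mathbf w\|_\infty\to0$. Le Cam's third lemma then forces $\langle\mathbf w,\mathbf g_1-\mathbf g\rangle\to0$.

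## 4. Application: rank tests under a nuisance nonlinear regression

Theorem 3.1 immediately settles the level of all rank tests.

**Corollary 4.1.** *Assume* (S). *Let $\chi$ be a test function on the permutations, possibly depending on $\mathcal F$, with size $\alpha$ under the uniform distribution. Then, in model* (1.1),

$$\sup_{\boldsymbol\theta\in\boldsymbol\Theta}\ \sup_{F\ \mathrm{continuous}}\big|E_{\boldsymbol\theta,F}\,\chi(\widehat{\mathbf R})-\alpha\big|\le C\varepsilon_n .$$

This covers tests of Kolmogorov–Smirnov type, tests of serial dependence, and maxima over any number of rank statistics. The statistic need not have a limiting distribution.

To study the power, we take the testing problem of [13]:

$$Y_i=g(\mathbf x_i,\boldsymbol\theta)+\beta z_i+e_i,\qquad\mathbf H_0:\beta=0\quad\text{against}\quad\beta>0. \tag{4.1}$$

We normalize $\|\mathbf z\|=1$ and assume $\|\mathbf z\|_\infty\to0$, so that a fixed $\beta$ is a local alternative. The criterion is

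$$T_n=\sum_{i=1}^nw_ia_n(\widehat R_i),\qquad\mathbf w=\frac{\mathbf z-\widehat{\mathbf H}\mathbf z}{\|\mathbf z-\widehat{\mathbf H}\mathbf z\|}, \tag{4.2}$$

with $\mathbf w=\mathbf 0$ if the denominator vanishes. We reject for large $T_n$, using its permutation distribution at size $\alpha$. Corollary 4.1 applies to this test.

Let $A^2(\varphi)=\int\varphi^2-(\int\varphi)^2$. For a density $f$ with finite Fisher information $\mathcal I(f)$, let $\varphi_f=-(f'/f)\circ F^{-1}$.

**Corollary 4.2.** *Assume* (S), (T) *and $\varepsilon_n\to0$, and let the errors have a fixed density with $\mathcal I(f)<\infty$. Let $\hat{\mathbf z}$ be the projection of $\mathbf z$ on $\mathcal T$, and let $\|\mathbf z-\hat{\mathbf z}\|\to\delta>0$.*

(i) *If the scores satisfy* (3.12) *under $\mathbf H_0$ and $\int\varphi\varphi_f>0$, then the lower limit of the power of* (4.2) *at $\beta>0$ is at least*

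$$1-\Phi\Big(\Phi^{-1}(1-\alpha)-\frac{\beta\delta}{A(\varphi)}\int_0^1\varphi\varphi_f\Big). \tag{4.3}$$

(ii) *There are $\mathcal F$-measurable scores, constructed without knowledge of $f$, for which this lower limit is at least*

$$1-\Phi\big(\Phi^{-1}(1-\alpha)-\beta\delta\sqrt{\mathcal I(f)}\big) \tag{4.4}$$

*for every such $f$.*

*Proof.* (i) Put $\mathbf w_0=(\mathbf z-\hat{\mathbf z})/\|\mathbf z-\hat{\mathbf z}\|$. Under $\mathbf H_0$, Theorem 3.3 gives

$$\langle\mathbf w,\mathbf z\rangle=\|\mathbf z-\widehat{\mathbf H}\mathbf z\|\ge\langle\mathbf z,\mathbf w_0\rangle-\|\widehat{\mathbf H}\mathbf w_0\|=\delta-o_p(1).$$

Since $|(\widehat{\mathbf H}\mathbf z)_i|\le h$ on $J$, we also have $\|\mathbf w\|_\infty=o_p(1)$. The alternative is contiguous ([10], Section VI.2). So these relations, (3.12), and the representation

$$T_n=\sum w_i\varphi(F(Y_i-g_i))+o_p(1)$$

remain true under it.

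Given $\mathcal F$, the last sum has fixed coefficients and involves only the independent observations with indices in $J$. By Le Cam's third lemma it is asymptotically normal, with mean $\beta\langle\mathbf w,\mathbf z\rangle\int\varphi\varphi_f$ and variance $A^2(\varphi)$. By the central limit theorem for linear rank statistics ([10], Section V.1), the critical value tends to $A(\varphi)\Phi^{-1}(1-\alpha)$. This proves (4.3).

(ii) On $\mathcal E$, at least $n/(4m^2)$ pilot indices belong to no pair. Take the first $\lceil\sqrt n\rceil$ of them. Their errors are independent of $\tilde{\mathbf g}$. By (3.15), the sum of $(g_i-\tilde g_i)^2$ over these indices is $O_p(\sqrt n\,\tau^2)=o_p(1)$ under $\mathbf H_0$.

The squared Hellinger distance between $f$ and its shift by $t$ is at most $t^2\mathcal I(f)/4$. Hence the corresponding residuals $Y_i-\tilde g_i$ are within $o(1)$, in total variation, of a sample from $F$.

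Hájek and Šidák ([10], Section VII.1) construct from such a sample a shift-invariant estimate $\hat\varphi$ with $\int(\hat\varphi-\varphi_f)^2\xrightarrow{p}0$ whenever $\mathcal I(f)<\infty$. Let $a_n(j)$ be the mean of $\hat\varphi$ over $((j-1)/n,j/n)$. Then (3.12) holds with $\varphi=\varphi_f$, and part (i) applies. $\square$

At a regular point, (4.3) is the local power found by Jurečková [13] for truncated scores and smooth symmetric densities. If the point is also interior and $n^{-1}\mathbf V_n'\mathbf V_n$ is nonsingular in the limit, then (4.4) is the usual power envelope of the smooth parametric model with an intercept and a known $f$. Thus the uniform validity over all $\boldsymbol\theta$ and all continuous $F$ costs nothing there to first order.

As an example, let two groups of observations follow a common mixture of exponentials in time, with i.i.d. errors. Suppose that the conditions of Proposition 2.1(c) hold, and that the groups are observed in the same proportions at every time. Let $\mathbf z$ be the centered and normalized group indicator. Condition (T) then holds with $L=0$ and with $\mathcal T$ the space of all functions of time, and $\delta=1$. The two-sample Wilcoxon test based on (4.2) therefore loses no local power against the test with known $\boldsymbol\theta$. This is true at every $\boldsymbol\theta$, including those with equal rates or vanishing amplitudes.

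Jurečková [13] also suggests testing the independence of two variables, each affected by its own nonlinear regression. If both models satisfy (S), we compute the two vectors of regression ranks with independent randomizations. Under the hypothesis they are independent, and by Theorem 3.1 they are jointly within $C\varepsilon_n$ of two independent uniform permutations. Every rank test of independence is thus asymptotically valid with its usual critical values.

We have not optimized the constants or the rate (2.2), and the power results concern contiguous alternatives only. Steps 1 and 3 require a global search over $\boldsymbol\Theta$. Efficient computation and the choice of $m$ and $\eta$ in moderate samples remain to be studied.
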